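\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\qed}{\mbox{}\hfill$\Box$\vspace{1ex}}
\newcommand{\eps}{\varepsilon}

\title{Sharp lower bounds for the Gumbel approximation of maxima of gamma arrays and convolution powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take the largest of $n$ independent gamma variables of shape $\alpha_n$, where $n\alpha_n\to\infty$. We find the exact asymptotics of its Kolmogorov distance from the nearest Gumbel law, and do the same for the largest coordinate of the associated Dirichlet vector. For a fixed shape other than $1$, the distance has order $1/\log^2 n$.

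For fixed shapes, this slow rate is forced by convolution. Whatever the distribution $F$, the maxima from $F$ and from $F*F$ cannot both be within $o(1/\log^2n)$ of the Gumbel family. We find the best constant in the corresponding bound on upper limits. Gamma laws attain it, and any law attaining it has a gamma tail up to a slowly varying factor. If all generalised extreme value laws are allowed as approximations, the same holds with $1/\log^3n$, provided $F$ is unbounded above and its positive part has all moments.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F$ be a distribution function, so that $F^n$ is the law of the largest of $n$ independent observations from $F$. Write $G(x)=\exp(-e^{-x})$ and $g=G'$. Let $G_\xi(x)=\exp(-(1+\xi x)_+^{-1/\xi})$, with $G_0=G$, be the generalised extreme value (GEV) laws. For a distribution function $H$, or a random variable with this law, put
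\[
\rho_2(H)=\inf_{c>0,\,d}\ \sup_x|H(cx+d)-G(x)|,\qquad
\rho_3(H)=\inf_{c>0,\,d,\,\xi}\ \sup_x|H(cx+d)-G_\xi(x)|.
\]
The subscript counts the free parameters. For the normal law, $\rho_2(\Phi^n)$ has exact order $1/\log n$ \citep{hall}. For the exponential law the order is $1/n$ \citep{hw}. There is no such barrier for a single arbitrary law, since even exponential rates occur \citep{rootzen}.

For one fixed law with a sufficiently regular tail, the rates are well understood; see \citet{cohen}, \citet{dhr} and, for the penultimate approximation by $G_\xi$, \citet{gdh}. \citet{fm} relate rates to the von Mises conditions and prove converse results. \citet{glu} study the choice of norming constants for a fixed gamma law, and \citet{lmt} find exact errors for normal maxima under particular normings.

For triangular arrays whose entries are sums of a growing number of i.i.d.\ terms, Gumbel limits were obtained under growth conditions by \citet{ach} and \citet{my}. \citet{bdm} treated the gamma convolution semigroup over the whole range of shapes. Let $Y_{1n},\dots,Y_{nn}$ be i.i.d.\ Gamma$(\alpha_n,1)$, and let $Z_n$ be an independent Gamma$(\beta_n,1)$ variable. We allow $\beta_n=0$, in which case $Z_n=0$. Set
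\[
M_n=\max_{i\le n}Y_{in},\qquad S_n=\sum_{i\le n}Y_{in}+Z_n,\qquad \widetilde M_n=M_n/S_n .
\]
Thus $\widetilde M_n$ is the largest coordinate of a Dirichlet$(\alpha_n,\dots,\alpha_n;\beta_n)$ vector. They showed that both maxima have Gumbel limits when $n\alpha_n\to\infty$. We ask how accurate these approximations can be made, and whether another convolution semigroup could do better. The answers involve the positive constants
\[
K_m=\inf_{\deg P<m}\ \sup_x\, g(x)\Big|\frac{x^m}{m!}-P(x)\Big|,\qquad m=2,3,
\]
where $P$ runs over polynomials.

In Section~\ref{sec:gamma} we find an asymptotic equivalent of $\rho_2(M_n)$ whenever $n\alpha_n\to\infty$. With $L_n=\log(n\min\{\alpha_n,1\})$, it gives
\begin{equation}\label{order}
\rho_2(M_n)\asymp\frac{|\alpha_n-1|}{L_n(L_n+\alpha_n)}+\frac1n .
\end{equation}
We also find an equivalent of $\rho_3(M_n)$ when, in addition, $\alpha_n$ stays away from $1$. For a fixed shape the underlying expansions are of the classical kind cited above; here the shape may vary. Section~\ref{sec:dir} gives an equivalent of $\rho_2(\widetilde M_n)$ when $n\alpha_n\to\infty$, for arbitrary $\beta_n$.

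Section~\ref{sec:conv} contains the main result, Theorem~\ref{thm:main}. Let $F_t$ be the convolution powers of an arbitrary law $F$. Then there is one number $a\ge0$ such that, for every fixed $t$,
\begin{equation}\label{mainintro}
\limsup_{n\to\infty}\,(\log n)^2\rho_2(F_t^n)\ \ge\ K_2\,|at-1| .
\end{equation}
Nothing is assumed about $F$. For $a>0$, the right side is exactly the limit for the gamma law of shape $at$. In particular,
\[
\limsup_{n\to\infty}\,(\log n)^2\max\{\rho_2(F^n),\ \rho_2((F*F)^n)\}\ \ge\ K_2/3,
\]
with equality for the gamma law of shape $2/3$. By Theorem~\ref{thm:rigid}, equality forces a gamma tail up to a slowly varying factor. Both theorems also hold for $\rho_3$, with $(\log n)^3$ and $2K_3$, if $F$ is unbounded above and its positive part has all moments.

It is classical that convolution changes the polynomial factor in tails of the form $x^pe^{-\lambda x}$, $p>-1$; see \citet{cline}. What has to be shown here is that a fast rate by itself confines the tail between two such functions, with no loss in the constant. We know of no earlier lower bound linking the rates for different convolution powers of one law.

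\section{Rate for the maximum of a triangular array of gamma variables}\label{sec:gamma}

We first carry out the optimisation over norming constants. Put
\[
\|f\|=\inf_{a,b}\ \sup_x\, g(x)|f(x)-a-bx|,
\]
so that $K_2=\|x^2/2\|$. Since $1,x,x^2,e^{-x}$ are linearly independent,
\begin{equation}\label{norm}
\|ux^2+ve^{-x}\|\asymp|u|+|v| .
\end{equation}

\begin{lemma}\label{lem:opt}
Let $\eps_n\to0$ and $\sup g|f_n|=O(\eps_n)$. If the distribution functions $H_n$ satisfy $H_n=G+gf_n+o(\eps_n)$ uniformly on $\mathbb R$, then $\rho_2(H_n)=\|f_n\|+o(\eps_n)$.
\end{lemma}
\textbf{Proof.} We have $\rho_2(H_n)=\inf\sup_x|H_n(x)-G(x+a+bx)|$, the infimum being over $a\in\mathbb R$ and $b>-1$. Both $\rho_2(H_n)$ and $\|f_n\|$ are $O(\eps_n)$. Since $(1+x^2)g'(x)$ is bounded,
\[
G(x+a+bx)=G(x)+g(x)(a+bx)+O(a^2+b^2)
\]
uniformly in $x$ as $(a,b)\to0$. Also $\sup g|a+bx|\asymp|a|+|b|$. A Gumbel law within $O(\eps_n)$ of $G$ has $(a,b)\to0$, and hence $|a|+|b|=O(\eps_n)$. So both infima may be restricted to such $(a,b)$, and the display gives the result. \qed

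In this section and the next, $n\alpha_n\to\infty$, and we usually drop the subscript $n$. Let $Y$ be Gamma$(\alpha,1)$ with density $f$. Define $d$ by $nP[Y>d]=1$, and put
\[
L=\log(n\min\{\alpha,1\}),\qquad D=d-\alpha+1,\qquad c=\frac dD,\qquad \eta=\frac{\alpha-1}{D^2}.
\]
When $D>0$, a direct computation gives, for $y>-D$,
\begin{equation}\label{dens}
\frac{f(d+cy)}{f(d)}=e^{-y-\psi(y)},\qquad \psi(y)=(\alpha-1)\Big[\frac yD-\log\Big(1+\frac yD\Big)\Big].
\end{equation}

\begin{lemma}\label{lem:D}
We have $D\asymp\sqrt{L(L+\alpha)}$, so that $D\to\infty$ and $\eta\to0$. If $\alpha=o(L)$, then $D\sim d\sim L$. If $\alpha\to\infty$, then, with $\tau=d/\alpha-1$,
\[
L\sim\alpha\big(\tau-\log(1+\tau)\big),\qquad \eta\sim\frac1{\alpha\tau^2}.
\]
\end{lemma}
\textbf{Proof.} Passing to subsequences, we may assume that $\alpha$ is bounded or tends to $\infty$. In the first case $P[Y>x]\asymp\alpha\int_x^\infty e^{-u}u^{\alpha-1}du$. Hence $d\to\infty$ and $d\sim\log(n\alpha)\sim L$.

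In the second case, $\omega=\tau\sqrt\alpha\to\infty$ by the central limit theorem. So $D\sim\alpha\tau$ and $\eta\sim\omega^{-2}\to0$. Since $0\le\psi(y)\le\eta y^2/2$ for $y\ge0$, \eqref{dens} and Stirling's formula give
\[
\frac1n\sim cf(d)\sim\frac{e^{-I}}{\omega\sqrt{2\pi}},\qquad I=\alpha\big(\tau-\log(1+\tau)\big).
\]
Now $I\asymp\alpha\tau^2/(1+\tau)\ge\omega^2/(1+\omega)$. Thus $\log\omega=o(I)$ and $L\sim I\asymp D^2/(\alpha+D)$, which gives the order of $D$. If $\alpha=o(L)$, then $\tau\to\infty$ and $I\sim\alpha\tau$. \qed

Next we expand $A(x)=nP[Y>d+cx]$. Let $\mathcal E$ be a unit exponential variable. By \eqref{dens},
\[
A(x)=e^{-x}J(x)/J(0),\qquad J(x)=E\,e^{-\psi(x+\mathcal E)} .
\]
For $y\ge-D/2$ we have $|\psi(y)|\le|\eta|y^2$ and $-\psi(y)\le|y|/D$. In the same range,
\[
\psi(y)=\frac{\eta y^2}2+O\Big(\frac{|\eta y^3|}{D}\Big)=\frac{\eta y^2}2-\frac{\eta y^3}{3D}+O\Big(\frac{|\eta|y^4}{D^2}\Big).
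\]
Put $\delta=|\eta|+1/D$ and $p_j(x)=E(x+\mathcal E)^j$. Taylor's formula for $e^{-\psi}$ gives, uniformly in $x\ge-D/2$,
\begin{equation}\label{J}
J(x)=1-\frac\eta2p_2(x)+\frac\eta{3D}p_3(x)+\frac{\eta^2}8p_4(x)+O\big(|\eta|\delta^2(1+x^6)e^{|x|/D}\big).
\end{equation}
Since $p_2(x)=x^2+2x+2$, it follows that, in this range,
\begin{equation}\label{A}
A(x)=e^{-x}\Big[1-\eta\Big(\frac{x^2}2+x\Big)+O\big(|\eta|\delta e^{|x|/4}\big)\Big].
\end{equation}

\begin{theorem}\label{thm:gamma}
Assume that $n\alpha_n\to\infty$. Then
\[
\rho_2(M_n)\sim\frac12\Big\|\eta_nx^2-\frac{e^{-x}}n\Big\|,
\]
and \eqref{order} holds.
\end{theorem}
\textbf{Proof.} Let $\eps=|\eta|+1/n$ and $f_n(x)=\eta(x^2/2+x)-e^{-x}/(2n)$. By Lemmas~\ref{lem:opt} and~\ref{lem:D} and by \eqref{norm}, it suffices to prove that, uniformly on $\mathbb R$,
\begin{equation}\label{exp}
P[M_n\le d+cx]=G(x)+g(x)f_n(x)+o(\eps).
\end{equation}

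Let $\ell=\log(1/\eps)$ and $x_n=\log(3\ell)$. If $\alpha\ge1/2$, then $\ell\le\log n=O(L)$. Otherwise $\eps\ge1/(2D^2)$. In both cases $\ell=O(D)$, so $x_n\le D/2$ for large $n$. For $x\ge-x_n$, \eqref{A} gives $A(x)=O(\ell)$ and
\[
n\log\Big(1-\frac{A(x)}n\Big)=-e^{-x}+e^{-x}f_n(x)+O\big(\eps\delta e^{-x+|x|/4}+\eps^2\ell^3\big).
\]
All terms after the first are $O(\eps\ell^2)$. Exponentiating, we get \eqref{exp} on $[-x_n,\infty)$, with error $O(\eps\delta+\eps^2\ell^4)$.

On $(-\infty,-x_n]$ we have $G\le\eps^3$ and $gf_n=o(\eps)$. The left side of \eqref{exp} is $o(\eps)$ at $-x_n$, and hence on this whole half-line. \qed

\begin{corollary}\label{cor:regimes}
Assume that $n\alpha_n\to\infty$ and that $\alpha_n$ is bounded away from $1$. Then
\[
\rho_2(M_n)\sim
\begin{cases}
K_2|\alpha_n-1|/L_n^2,&\text{if }\alpha_n=o(L_n),\\
K_2/(b\tau^2\log n),&\text{if }\alpha_n/\log n\to b\in(0,\infty),\\
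K_2/(2\log n),&\text{if }\alpha_n/\log n\to\infty,
\end{cases}
\]
where $\tau>0$ solves $\tau-\log(1+\tau)=1/b$.
\end{corollary}
\textbf{Proof.} By Lemma~\ref{lem:D}, $L^2|\eta|$ is bounded away from $0$. So $1/n=o(|\eta|)$ and $\rho_2(M_n)\sim K_2|\eta|$. The same lemma evaluates $\eta$ in each case. \qed

A free GEV index removes the quadratic term of the error and leaves a cubic one.

\begin{theorem}\label{thm:gev}
Assume that $n\alpha_n\to\infty$ and that $\alpha_n$ is bounded away from $1$. Then
\[
\rho_3(M_n)\sim 2K_3\,|\alpha_n-1|\,d_n/D_n^4 .
\]
\end{theorem}
\textbf{Proof.} Put $\nu=|\eta|\delta$ and $\ell=\log(1/|\eta|)$. Under our assumptions,
\[
\delta=O(|\eta|^{1/2}),\qquad \ell=O(\log D),\qquad 1/n=o(\nu),\qquad \delta\sim\eta+1/D=d/D^2 .
\]
In particular $\delta\ell^j\to0$ for every $j$. We write $\approx$ for equality up to $o(\nu)$, uniformly in $|x|\le3\ell$. A \emph{small quadratic} is a polynomial of degree at most two with coefficients $O(\nu)$.

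Let $T=-\log A$. Then $P[M_n\le d+cx]=G(T(x))+O(1/n)$ uniformly in $x$. Take logarithms in \eqref{J}, and note that $p_4-p_2^2=4x^2+16x+20$. This gives
\begin{equation}\label{T}
T(x)\approx x+\eta\Big(\frac{x^2}2+x\Big)-\frac{\eta x^3}{3D}+Q_0(x)
\end{equation}
for a small quadratic $Q_0$.

The GEV laws, with any location and scale, that have $0$ in the interior of their support are the laws $G\circ\widetilde T$, where
\[
\widetilde T(x)=a+(1+b)\frac{\log(1+\gamma x)}\gamma,\qquad b>-1.
\]
Call such a law admissible if $a=O(\nu)$, $b=\eta+O(\nu)$ and $\gamma=-\eta+O(\nu)$. In that case
\begin{equation}\label{Tt}
\widetilde T(x)\approx x+\eta\Big(\frac{x^2}2+x\Big)+\frac{\eta^2x^3}3+Q(x)
\end{equation}
for a small quadratic $Q$, and every small quadratic arises in this way. Both $G\circ T$ and $G\circ\widetilde T$ give mass $O(|\eta|^3)=o(\nu)$ to $\{|x|>3\ell\}$. Since $g$ is Lipschitz, their uniform distance is therefore
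\[
\sup_x g(x)\Big|\eta\Big(\eta+\frac1D\Big)\frac{x^3}3+Q(x)-Q_0(x)\Big|+o(\nu).
\]
The best $Q$ makes this $2K_3|\eta|d/D^2+o(\nu)$.

It remains to check that a GEV law within $O(\nu)$ of $G\circ T$ is admissible. Such a law has $\widetilde T=T+O(\nu)$ at $-1$, $0$ and $1$. Hence $a=O(\nu)$, $|\gamma|<1$ and
\[
\frac{\log(1+\gamma)}{-\log(1-\gamma)}=\frac{\widetilde T(1)-\widetilde T(0)}{\widetilde T(0)-\widetilde T(-1)}=1+\eta+O(\nu).
\]
The left side is close to $1$ only for small $\gamma$, where it equals $1-\gamma+O(\gamma^2)$. So $\gamma=-\eta+O(\nu)$. The value at $1$ then gives $b=\eta+O(\nu)$. \qed

\section{Rate for the maximum coordinate of exchangeable Dirichlet vectors}\label{sec:dir}

Division by $S_n$ adds one term to the error. Put $\theta_n=n\alpha_n+\beta_n$ and $\sigma_n^2=D_n^2/\theta_n$. By Lemma~\ref{lem:D}, $\sigma^2=O(L^2e^{-L})$. To identify the new term we condition on the sum, as is customary for random allocations \citep{ksc}.

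\begin{theorem}\label{thm:dir}
Assume that $n\alpha_n\to\infty$, and let $\beta_n\ge0$ be arbitrary. Then
\[
\rho_2(\widetilde M_n)\sim\frac12\Big\|\eta_nx^2-\Big(\frac1n+\sigma_n^2\Big)e^{-x}\Big\|
\asymp\frac{|\alpha_n-1|}{L_n(L_n+\alpha_n)}+\frac1n+\frac{L_n(L_n+\alpha_n)}{n\alpha_n+\beta_n}.
\]
\end{theorem}
\textbf{Proof.} Let $u=d+cx$, and let $\eps=|\eta|+1/n$ as before. In view of \eqref{exp} and Lemma~\ref{lem:opt}, it suffices to show that, uniformly in $x$,
\begin{equation}\label{dirgoal}
P[\theta\widetilde M_n\le u]=P[M_n\le u]+\frac{\sigma^2}2g(x)(1-e^{-x})+o(\eps+\sigma^2).
\end{equation}
By passing to subsequences, we may treat two cases separately.

First suppose $|\alpha-1|\ge1/2$. Then $L^2\eps$ is bounded away from $0$, so $h=\sigma^{2/3}=o(\eps)$. Chebyshev's inequality gives $P[|S_n/\theta-1|>h/D]\le h$. For $u\ge0$, it follows that
\[
P[M_n\le u(1-h/D)]-h\le P[\theta\widetilde M_n\le u]\le P[M_n\le u(1+h/D)]+h .
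\]
Here $u(1\pm h/D)=d+c(x\pm h\pm xh/D)$. This change of $x$ alters $G+gf_n$ by $O(h)$, uniformly in $x$. So \eqref{exp} gives \eqref{dirgoal}. For $u<0$ both probabilities vanish, and $\sigma^2=o(\eps)$.

Now suppose $|\alpha-1|<1/2$. Then $d\sim D\sim\log n$, $c\to1$ and $\theta\ge n/2$. Write $A=nP[Y>u]$, and let $u_n\sim\log n$ be the point where $A=2\log n$. For $u_n\le u\le\infty$, consider the law of $S_n$ given $M_n\le u$. It is the law of $Z_n$ plus $n$ independent copies of $Y$ conditioned on $Y\le u$. Denote its density, characteristic function, mean, variance and third cumulant by $\pi_u$, $\chi$, $\mu$, $v$ and $\mu_3$. All the estimates below are uniform in $u$.

Integration by parts gives $E[Y^j;Y>u]=(A/n)(u^j+O(u^{j-1}))$ for $j=1,2$. Hence
\begin{equation}\label{moments}
\theta-\mu=A\,(u+O(1)),\qquad \theta-v=A\,(u^2+O(u)),
\end{equation}
where $Au=O(L^2)$ and $Au^2=O(L^3)$. Both differences vanish for $u=\infty$.

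The conditioned summands have variance at least $2/5$ and bounded fourth moments. So, for some fixed $t_0>0$, their characteristic function has modulus at most $(1+t^2)^{-1/8}$ on $|t|\le t_0$. For $|t|>t_0$, since $f$ decreases on $[u,\infty)$, the modulus is at most
\[
\frac{(1+t^2)^{-\alpha/2}+2f(u)/|t|}{1-A/n}\le(1+o(1))(1+t^2)^{-1/4}\le(1+t^2)^{-1/8}.
\]
Thus $|\chi(t)|\le(1+t^2)^{-\theta/12}$ for all $t$. For $|t|\le\theta^{-2/5}$ we also have
\[
\chi(t)=e^{i\mu t-vt^2/2}\big[1-i\mu_3t^3/6+O(\theta t^4+\theta^2t^6)\big],\qquad \mu_3=O(\theta).
\]
With $z=(\theta-\mu)/\sqrt v$, Fourier inversion yields
\[
\sqrt{2\pi v}\;\pi_u(\theta)=e^{-z^2/2}\Big[1+\frac{\mu_3}{6v^{3/2}}(z^3-3z)\Big]+O(1/\theta).
\]
Using \eqref{moments}, we get
\begin{equation}\label{ratio}
\frac{\pi_u(\theta)}{\pi_\infty(\theta)}=1+\frac{(A-A^2)u^2}{2\theta}+O\Big(\frac{1+(A+A^2)u}\theta\Big).
\end{equation}

Since $\widetilde M_n$ is independent of $S_n$, we have $P[\widetilde M_n\le u/s]\,\pi_\infty(s)=P[M_n\le u]\,\pi_u(s)$ for almost all $s>0$. By continuity this holds at $s=\theta$. So $P[\theta\widetilde M_n\le u]$ is $P[M_n\le u]$ times \eqref{ratio}.

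Now $P[M_n\le u]\le e^{-A}$. For $x\le0$ we have $u\le d$, and for $x\ge0$ we have $A=O(e^{-x/2})$ by \eqref{A}. Therefore the error term in \eqref{ratio} contributes $O(L/\theta)=o(\sigma^2)$. The same bounds, together with \eqref{A} and \eqref{exp} on compact sets, show that
\[
P[M_n\le u]\,(A-A^2)\,u^2/D^2-g(x)(1-e^{-x})\to0
\]
uniformly. This proves \eqref{dirgoal} for $u\ge u_n$. For $u\le u_n$ both probabilities are $O(n^{-2})$ by monotonicity, and $g(x)(1-e^{-x})\to0$ uniformly. \qed

\section{Lower bound for maxima of arbitrary convolution powers}\label{sec:conv}

For any distribution function $F$ and $m=2,3$, define
\[
\kappa_m(F)=\limsup_{n\to\infty}\frac{(\log n)^m\rho_m(F^n)}{(m-1)K_m}\in[0,\infty].
\]
Let $\Gamma_\alpha$ denote the Gamma$(\alpha,1)$ law. Theorems~\ref{thm:gamma} and~\ref{thm:gev} show that
\begin{equation}\label{kgamma}
\kappa_2(\Gamma_\alpha)=\kappa_3(\Gamma_\alpha)=|\alpha-1|,\qquad\alpha>0 .
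\end{equation}
For $\alpha=1$ we have used $\rho_3\le\rho_2=O(1/n)$.

For $m=2$ we make no assumption on $F$. For $m=3$ we assume
\begin{equation}\tag{M}\label{M}
F(x)<1\ \text{ for all }x,\qquad \int_0^\infty x^p\,dF(x)<\infty\ \text{ for all }p>0 .
\end{equation}
This holds for every law in the Gumbel domain of attraction that is unbounded above.

We shall turn a bound on $\rho_m(F^n)$ into a differential inequality for a smoothed quantile function. Smoothing of this general kind goes back to \citet{bdh}. To lose nothing in the constant, we take the kernel from the dual of the problem defining $K_m$. The next lemma is the standard duality of uniform approximation.

\begin{lemma}\label{lem:dual}
Let $m\in\{2,3\}$ and $0<K'<K_m$. There are points $x_0<\dots<x_m$ such that the weights $\omega_i=m!/\prod_{j\ne i}(x_i-x_j)$ satisfy
\[
\sum_{i=0}^m\frac{|\omega_i|}{g(x_i)}<\frac1{K'} .
\]
\end{lemma}
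\textbf{Proof.} For each $x$, consider the set of polynomials $P$ of degree less than $m$ with $g(x)|x^m/m!-P(x)|\le K'$. These are closed convex sets in an $m$-dimensional space, and their intersection is empty. Any $m$ of them have a nonempty compact intersection. By compactness and Helly's theorem, some $m+1$ of them have empty intersection. Let $x_0<\dots<x_m$ be the corresponding points.

As $P$ varies, the vector $e_i=x_i^m/m!-P(x_i)$ fills the hyperplane $\sum\omega_ie_i=1$. This hyperplane therefore misses the box $|e_i|\le K'/g(x_i)$, which is the assertion. \qed

Let $B$ be the B-spline with these knots \citep{cs}. It is a probability density supported on $[x_0,x_m]$, piecewise polynomial and of class $C^{m-2}$, and $\int \varphi^{(m)}B=\sum\omega_i\varphi(x_i)$ for all smooth $\varphi$. For a locally bounded measurable $\varphi$, put
\[
\mathcal S\varphi(y)=\int\varphi(y+x)B(x)\,dx .
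\]
Then $\mathcal S\varphi$ has $m-1$ locally Lipschitz derivatives. Their values at $y$ are bounded by a constant times $\sup_{x_0\le x\le x_m}|\varphi(y+x)|$. Moreover,
\begin{equation}\label{peano}
(\mathcal S\varphi)^{(m)}(y)=\sum_{i=0}^m\omega_i\,\varphi(y+x_i)\qquad\text{for almost all }y.
\end{equation}

\begin{proposition}\label{prop:tail}
Let $m=2$, or let $m=3$ and assume \eqref{M}. Suppose that $\kappa=\kappa_m(F)<\infty$. Then there is $\lambda\in(0,\infty)$ such that $w(x)=e^{\lambda x}(1-F(x))$ is positive and, for every $\kappa'>\kappa$,
\begin{equation}\label{potter}
\Big|\log\frac{w(y)}{w(x)}\Big|\le\kappa'\log\frac yx+o(1)\qquad\text{as }x\to\infty,\text{ uniformly in }y\ge x .
\end{equation}
\end{proposition}
\textbf{Proof.} Let $U(y)=\inf\{x:F(x)\ge G(y)\}$. The quantile of $F^n$ at level $G(x)$ is $U(\log n+x)$. That of $G_\xi$ is $h_\xi(x)=\int_0^xe^{\xi v}dv$.

Put $r_n=\rho_m(F^n)+1/n$. Some GEV law, with location $b_n$, scale $c_n$ and index $\xi_n$, is at distance less than $r_n$ from $F^n$. If $m=2$, we take $\xi_n=0$. Then $U(\log n+x)$ lies between the quantiles of this law at the levels $G(x)\pm r_n$. Hence, locally uniformly in $x$,
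\begin{equation}\label{quant}
U(\log n+x)=b_n+c_nh_{\xi_n}\big(x+e_n(x)\big),\qquad |e_n(x)|\le(1+o(1))\frac{r_n}{g(x)} .
\end{equation}
In the rest of the proof, $n=\lfloor e^y\rfloor$, so that $r_n=O(y^{-m})$.

\emph{The index tends to zero.} Let $m=3$, and put
\[
q(y)=\log\frac{U(y+2)-U(y+1)}{U(y+1)-U(y)} .
\]
Consider the function $\log[(h_\xi(z_3)-h_\xi(z_2))/(h_\xi(z_2)-h_\xi(z_1))]$ of $z_1<z_2<z_3$. It equals $\xi$ when both gaps are $1$. Its partial derivatives are $O(1+|\xi|)$ when both gaps exceed $1/2$. So \eqref{quant} gives
\[
q(y')=\xi_n+O\big(r_n(1+|\xi_n|)\big),\qquad y\le y'\le y+1 .
\]
Hence $|q(y')-q(y)|\le Cy^{-3}(1+|q(y)|)$ for such $y'$. Since $\sum j^{-3}<\infty$, the function $q$ is bounded near infinity and has a limit $\xi$, and $\xi_n\to\xi$.

If $\xi<0$, the increments $U(j+1)-U(j)$ are summable, so $F$ has a finite right endpoint. If $\xi>0$, then $U(j)\ge e^{\xi j/2}$ for large $j$, while $[U(j),\infty)$ has probability at least $1-G(j)\sim e^{-j}$. Then the moments of order above $2/\xi$ are infinite. Both cases contradict \eqref{M}, so $\xi_n\to0$.

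For either value of $m$, we now have $h_{\xi_n}'\to1$ locally uniformly. Thus \eqref{quant} becomes
\begin{equation}\label{quant2}
U(\log n+x)=b_n+c_n\big[h_{\xi_n}(x)+\tilde e_n(x)\big],\qquad |\tilde e_n(x)|\le(1+o(1))\frac{r_n}{g(x)} .
\end{equation}

\emph{The differential inequality.} Fix $\kappa<\kappa''<\kappa'$, and choose $K'<K_m$ with $\kappa K_m/K'<\kappa''$. Take the knots from Lemma~\ref{lem:dual}, and let $V=\mathcal SU$. Apply $\mathcal S$ to \eqref{quant2}, and use $h_\xi''=\xi h_\xi'$ and $y-\log n\to0$. For $1\le j\le m$ we obtain
\[
V^{(j)}(y)=c_n\big[\xi_n^{\,j-1}b(y)+\Theta_j(y)\,r_n\big],\qquad b(y)=(\mathcal Sh_{\xi_n})'(y-\log n)\to1 ,
\]
where the $\Theta_j$ are bounded. Statements about the $m$th derivative hold outside a null set. By \eqref{peano},
\[
\limsup_{y\to\infty}|\Theta_m(y)|\le\sum_i\frac{|\omega_i|}{g(x_i)}<\frac1{K'} .
\]
In particular $V'(y)\sim c_n>0$, and $\zeta=V''/V'$ tends to $0$.

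If $m=2$, then $|\zeta(y)|\le r_n/K'\le\kappa''/y^2$ for large $y$. If $m=3$, the terms $\xi_n^2$ cancel in
\[
\zeta'=\frac{V'''}{V'}-\zeta^2=\Theta_3r_n+o(r_n),
\]
so $|\zeta'(y)|\le r_n/K'\le2\kappa''/y^3$ for large $y$. We integrate this from $y$ to $\infty$. In both cases,
\begin{equation}\label{ode}
|(\log V')'(y)|\le\kappa''/y^2\qquad\text{for almost all large }y .
\end{equation}

\emph{Return to the tail.} By \eqref{ode}, $V'$ has a limit $1/\lambda\in(0,\infty)$, and $|\log(\lambda V'(y))|\le\kappa''/y$. Thus $c_n\to1/\lambda$. Put
\[
\Delta(y)=\lambda V(y)-y-\int xB(x)\,dx .
\]
Then $|\Delta'(y)|\le\kappa'/y$ for large $y$. By \eqref{quant2}, $V(y)-U(y)\to\lambda^{-1}\int xB(x)\,dx$. Hence
\[
\lambda U(y)=y+\Delta(y)+o(1).
\]
In particular $U$ is unbounded, so $F<1$ everywhere.

Let $R(x)=G^{-1}(F(x))=-\log(1-F(x))+o(1)$. For large $x$ we have $U(R(x))\le x\le U(R(x)+1/x)$, and so
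\[
\lambda x=R(x)+\Delta(R(x))+o(1).
\]
It follows that $R(x)\sim\lambda x$, which shows that $\lambda$ does not depend on $\kappa'$. It also follows that $\log w(x)=\Delta(\lambda x)+o(1)$. The bound on $\Delta'$ now gives \eqref{potter}. \qed

Let $F_t$, $t\in\mathcal T$, be the convolution powers of $F$. Here $\mathcal T=\{1,2,\dots\}$ in general, and we may take $\mathcal T=(0,\infty)$ if $F$ is infinitely divisible. If $\phi(s)=\int e^{sx}dF(x)\in(0,\infty]$, then $F_t$ has moment generating function $\phi^t$ \citep[Theorem~25.17]{sato}. Each of $F$ and $F_t$ is a convolution factor of an integer power of the other, so \eqref{M} passes from $F$ to every $F_t$.

\begin{theorem}\label{thm:main}
Let $F$ be any distribution function. Let $m=2$, or let $m=3$ and assume \eqref{M}. Then there is $a\in[0,\infty)$ such that
\[
\kappa_m(F_t)\ge|at-1|\qquad\text{for all }t\in\mathcal T .
\]
For $F=\Gamma_a$ with $a>0$, equality holds for all $t>0$.
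\end{theorem}
\textbf{Proof.} The last statement is \eqref{kgamma}. If every $\kappa_m(F_t)$ is infinite, there is nothing more to prove.

Otherwise take any $t$ with $\kappa_m(F_t)<\infty$, and let $\kappa'>\kappa_m(F_t)$. By Proposition~\ref{prop:tail}, there is $\lambda>0$ such that $w_t(y)=e^{\lambda y}(1-F_t(y))$ satisfies
\begin{equation}\label{poly}
C^{-1}y^{-\kappa'}\le w_t(y)\le Cy^{\kappa'},\qquad y\ge1 .
\end{equation}
Hence $\lambda=\sup\{s:\phi(s)<\infty\}$, which is the same for all such $t$. For $x>1/\lambda$, define
\[
\Psi(x)=\phi(\lambda-1/x),\qquad I_t(x)=\int_0^\infty e^{-y/x}w_t(y)\,dy .
\]
We have $\phi(s)^t=s\int_{\mathbb R}e^{sy}(1-F_t(y))\,dy$ for $s>0$, and the negative half-line contributes at most $1$. So
\begin{equation}\label{laplace}
0\le\Psi(x)^t-(\lambda-1/x)I_t(x)\le1 .
\end{equation}
By \eqref{poly}, with a new constant, $C^{-1}x^{1-\kappa'}\le I_t(x)\le Cx^{1+\kappa'}$ for large $x$. For the lower bound, integrate over $[x,2x]$ only. Therefore the number
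\[
a=\limsup_{x\to\infty}\frac{\log\Psi(x)}{\log x}
\]
satisfies $1-\kappa'\le at\le1+\kappa'$. It does not depend on $t$, and it is nonnegative because $\Psi\ge1-F(0)>0$. Now let $\kappa'$ decrease to $\kappa_m(F_t)$. \qed

If $a>0$, the theorem says that $\kappa_m(F_t)\ge\kappa_m(\Gamma_{at})$ for all $t$. If $a=0$, it gives $\kappa_m(F_t)\ge1\ge\kappa_m(\Gamma_{bt})$ whenever $0<bt\le2$. So on any bounded range of $t$, one gamma semigroup does at least as well as $(F_t)$ at every $t$ simultaneously.

\begin{corollary}\label{cor:two}
Under the assumptions of Theorem~\ref{thm:main}, for $s<t$ in $\mathcal T$,
\begin{equation}\label{two}
t\,\kappa_m(F_s)+s\,\kappa_m(F_t)\ge t-s .
\end{equation}
In particular, for each integer $k\ge2$,
\[
\max\{\kappa_m(F),\kappa_m(F^{*k})\}\ge\frac{k-1}{k+1},
\]
with equality for $F=\Gamma_{2/(k+1)}$. If $\rho_m(F^n)=o(1/\log^mn)$, then $\kappa_m(F^{*k})\ge k-1$, with equality for the exponential law.
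\end{corollary}
\textbf{Proof.} The left side of \eqref{two} is at least $t(1-as)+s(at-1)=t-s$. For the rest, take $s=1$ and $t=k$, and use \eqref{kgamma}. \qed

Equality in either of the last two bounds implies equality in \eqref{two}. The next theorem shows that this determines the form of the tail.

\begin{theorem}\label{thm:rigid}
Under the assumptions of Theorem~\ref{thm:main}, suppose that equality holds in \eqref{two} for some $s<t$. Then there are $a\in[1/t,1/s]$, $\lambda>0$ and a slowly varying function $\ell$ such that
\[
1-F_u(x)\sim\ell(x)^u\,\frac{(\lambda x)^{au-1}e^{-\lambda x}}{\Gamma(au)},\qquad x\to\infty,
\]
for every $u\in\mathcal T$ with $\kappa_m(F_u)<\infty$, and in particular for $u=s$ and $u=t$.
\end{theorem}
\textbf{Proof.} We keep the notation of the proof of Theorem~\ref{thm:main}. Equality in \eqref{two} forces
\[
\kappa_m(F_s)=1-as,\qquad \kappa_m(F_t)=at-1 .
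\]
Hence $1/t\le a\le1/s$. Since $a>0$, the function $\Psi$ is unbounded. By \eqref{laplace}, each of the increasing functions $I_u$ tends to $\infty$, and $\Psi^u\sim\lambda I_u$.

Fix $r>1$. In
\[
I_u(rx)=r\int_0^\infty e^{-y/x}w_u(ry)\,dy,
\]
any bounded range of $y$ contributes $O(1)$. We apply \eqref{potter} as an upper bound for $u=t$ and as a lower bound for $u=s$. This gives
\[
\limsup_{x\to\infty}\frac{I_t(rx)}{I_t(x)}\le r^{1+\kappa_m(F_t)}=r^{at},\qquad
\liminf_{x\to\infty}\frac{I_s(rx)}{I_s(x)}\ge r^{1-\kappa_m(F_s)}=r^{as}.
\]
So $\Psi(rx)/\Psi(x)\to r^a$. That is, $\Psi(x)=(\lambda x)^a\ell(x)$ with $\ell$ slowly varying.

Thus $I_u$ is regularly varying with index $au$. Karamata's Tauberian theorem \citep[Theorem~1.7.1]{bgt} gives
\[
W(x):=\int_0^xw_u(y)\,dy\sim\frac{I_u(x)}{\Gamma(1+au)}\sim\frac{\Psi(x)^u}{\lambda\,\Gamma(1+au)} .
\]
Then $W(rx)-W(x)\sim(r^{au}-1)W(x)$. By \eqref{potter}, for any $\kappa'>\kappa_m(F_u)$, this difference lies between the two quantities $(1+o(1))\,r^{\pm\kappa'}(r-1)\,x\,w_u(x)$. Letting $x\to\infty$ and then $r\downarrow1$, we get $xw_u(x)\sim auW(x)$, which is the assertion. \qed

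We end with three examples that explain the restrictions in Theorem~\ref{thm:main}.

First, the summands must have a common law. The exponential laws of rates $1$ and $2$ have convolution $(1-e^{-x})^2$, and all three laws have $\rho_2(F^n)=O(1/n)$.

Second, neither half of \eqref{M} can be dropped when $m=3$. Every integer convolution power of the uniform law has an exact power tail near its endpoint, and every power of the Cauchy law is Cauchy. In both cases $\rho_3(F_t^n)=O(1/n)$.

Third, the theorem concerns fixed $t$, and does not extend to all arrays with $nt_n\to\infty$. Consider the compound Poisson semigroup with L\'evy density $e^{-x}$ on $(0,\infty)$, and let $t_n\asymp n^{-1/2}$. Expanding in the number of jumps gives
\[
1-F_{t_n}(x)=t_ne^{-x}\big(1+O(t_n\log n)\big),\qquad 0\le x\le2\log n .
\]
Hence $\rho_2(F_{t_n}^n)=O(n^{-1/2}\log n)$, and the same holds with $2t_n$ in place of $t_n$.

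\end{document}
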